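# Rates of convergence for minimum contrast estimators: a proof without truncation

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof of the theorem of Birgé and Massart (1993) which derives the rate of convergence of a minimum contrast estimator from the entropy with bracketing of the parameter space. The usual proofs combine chaining with an adaptive truncation of the links. We show that the truncation is unnecessary. If a function is approximated from below by an increasing sequence, every link but the first is non-negative, and the lower tail of a sum of independent non-negative variables is subgaussian, however large the variables may be. Ordinary chaining therefore bounds one side of the empirical process, and a change of sign bounds the other. The theorem is recovered in full, for unbounded contrasts, non identically distributed observations and divergent entropy integrals. The constant 1920 can be replaced by 74.

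*Mathematics Subject Classification:* 62G05, 62G20, 60E15

## 1 Introduction

The object of this paper is the proof of the main theorem of Birgé and Massart (1993) on minimum contrast estimators (M.C.E.), a family which contains maximum likelihood and least squares estimators. Such a proof has two parts.

1) The fluctuations of the empirical contrast over a ball around the true parameter are bounded in terms of the entropy of that ball.

2) This bound is applied to balls of geometrically increasing radii in order to locate the estimator.

The second part is routine. The obstacle in the first is that the links of a chain of approximations are small in $\mathbb L^2$ but not uniformly small. At fine scales, where the links are numerous, Bernstein's inequality is no longer subgaussian and the union bound fails.

The classical remedy is adaptive truncation, due to Bass (1985) and developed by Ossiander (1987) and Andersen et al. (1988). One chooses a threshold for each scale and stops the chain, at each point of the sample space, when the width of the bracket first exceeds the threshold. One must then control the truncated links, the stopped remainders and the expectations of these remainders. Birgé and Massart follow this route, as do van der Vaart and Wellner (1996), van de Geer (2000) and Massart (2007, Theorem 6.8). Pollard (2002) reorganizes it, and van de Geer and Lederer (2013) streamline it by means of a new Orlicz norm and of chaining along a tree. Their treatment is the simplest one known to us for unbounded functions, and it keeps the thresholds, the stopped decomposition and the tuning of the thresholds (see their Sect. 6). The notes of Sen (2026, Sect. 4.3) still describe the bracketing inequality as harder than its counterpart for covering numbers, and omit the proof.

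Our argument is as follows. Let $l_0\le l_1\le\dots\le l_N\le g$ be the running maxima of the lower brackets of a function $g$, and write

$$g=l_0+\sum_{k=1}^N(l_k-l_{k-1})+(g-l_N).$$

We ask only how far the empirical mean of $g$ can fall *below* its expectation. Each $l_k-l_{k-1}$ is non-negative, so its large values can only help, and its lower deviations are subgaussian at every level. The last term is also non-negative and costs at most its expectation. Nothing needs to be truncated. The opposite deviation is the same problem for $-g$.

The ingredients are all known. The increasing approximations are the functions $\Pi_kf$ of Birgé and Massart, and they also appear in van de Geer and Lederer (2013). In both papers the links are estimated in absolute value, which loses the benefit of their sign. The lower tail inequality for non-negative variables is classical, see Maurer (2003). Bounding the last term by its expectation is the argument of the bracketing law of large numbers (Blum 1955). The summation of the entropies and part 2) are taken from Birgé and Massart. Our contribution is the observation that the sign of the links makes truncation superfluous, which we have not seen elsewhere.

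Section 2 contains the assumptions and the theorems, and Sect. 3 two brief illustrations. The proof is given in the Appendix. Its only probabilistic tools are Markov's inequality and the union bound.

## 2 The abstract model

We keep the framework of Birgé and Massart. The variables $X_1,\dots,X_n,W_1,\dots,W_n$ are independent and one observes $Z_i=f(X_i,W_i,s)$, where the true parameter $s\in S$ is fixed throughout. Let $P^i$ be the law of $(X_i,W_i)$ and $P_n$ the empirical measure of these pairs. We put

$$\bar P=\frac1n\sum_{i=1}^nP^i,\qquad \nu_n=\sqrt n\,(P_n-\bar P),$$

and write $\|\cdot\|$ for the norm of $\mathbb L^2(\bar P)$. A star on $\mathbb P$ or $\mathbb E$ denotes outer probability or expectation, and on a function its measurable envelope.

**Definition 1.** Given a contrast function $\gamma$, let $\gamma_n(t)=n^{-1}\sum_i\gamma(Z_i,t)$. For $\varepsilon\ge0$, an $\varepsilon$-M.C.E. is an estimator $\hat s$ satisfying $\gamma_n(\hat s)\le\inf_t\gamma_n(t)+\varepsilon$.

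The assumptions bear on an auxiliary function $\tilde\gamma$, often equal to $\gamma$, through the measurable functions

$$g_t(x,w)=\tilde\gamma(z,t)-\tilde\gamma(z,s),\qquad z=f(x,w,s).$$

**(A1)** There are non-negative measurable functions $M$ and $\Delta(\cdot,t,u)$ and a constant $B>0$ such that, outside a $\bar P$-null set, for all $t,u\in S$,

$$|g_t(x,w)-g_u(x,w)|\le M(w)\Delta(x,t,u),\qquad \Delta(x,t,u)\le B.$$

**(A2)** There are constants $\alpha,\Gamma>0$ such that $P^i(e^{\alpha M})\le\Gamma$ for $1\le i\le n$.

For $T\subset S$ and $\delta>0$, let $\exp H(\delta,T)$ be the least number of subsets $A$ of $T$ needed to cover $T$, each of them satisfying

$$\Big\|\Big(\sup_{t,u\in A}\Delta(\cdot,t,u)\Big)^*\Big\|\le\delta .$$

This number is non-increasing in $\delta$ and non-decreasing in $T$.

**(A3)** $H(\delta,S)<+\infty$ for every $\delta>0$.

We set $d(t,u)=\|\Delta(\cdot,t,u)\|$, so that $d\le B$, and $B_s(\sigma)=\{t\in S: d(s,t)\le\sigma\}$.

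**(A4)** There is a constant $C>0$ such that $\gamma_n(t)\le\gamma_n(s)+\varepsilon$ implies

$$C^{-1}d^2(s,t)\le-n^{-1/2}\nu_n(g_t)+\varepsilon .$$

*Remarks.* 1) The sample almost surely avoids the null set in (A1). Pointwise inequalities will be understood outside this set.

2) Birgé and Massart also require $C\ge B\alpha/\Gamma$ in (A4). We shall not need this.

The following notation is used throughout:

$$v=\frac{\sqrt\Gamma}{\alpha},\qquad a=1\vee\frac{\alpha B}{64\Gamma C},\qquad R=\frac{64a\Gamma C}{\alpha},\qquad \eta(\sigma)=\frac{\alpha\sigma^2}{128\Gamma C}=\frac{a\sigma^2}{2R}.$$

Note that $R=B\vee(64\Gamma C/\alpha)$, and that $\eta(\sigma)\le a\sigma/2$ when $\sigma\le R$.

**Theorem 1.** *Assume* (A1)–(A4), *and let $K\ge74$ and $r>0$. Let $\tilde H$ map $]0,+\infty[\,\times\,]0,r]$ into $[1,+\infty[$, put*

$$\varphi(\sigma)=\int_{\eta(\sigma)}^{2a\sigma}\tilde H^{1/2}(u,2\sigma)\,du,\qquad 0<\sigma\le r/2,$$

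*and suppose that*

(i) *$H(u,B_s(\sigma))\le\tilde H(u,\sigma)$ for $u>0$ and $0<\sigma\le r$;*

(ii) *$\varphi(\sigma)/\sigma$ is continuous and non-increasing.*

*Then, for $n$ large enough, the equation*

$$2KCv\,\varphi(\sigma)=\sqrt n\,\sigma^2\tag{2.1}$$

*has exactly one solution $\sigma^*$, and for every $\lambda\ge1$*

$$\mathbb P^*\big[\exists t:\ \gamma_n(t)\le\gamma_n(s)+\varepsilon,\ \ d^2(s,t)>\max(2C\varepsilon,\lambda\sigma^{*2})\big]\le e^{-9\lambda/4}.\tag{2.2}$$

*In particular, this probability is at most $8.1\,e^{-\lambda/2}$ for every $\lambda>0$.*

*Comments.* Theorem 1 of Birgé and Massart is the last assertion with $r=1$ and $K=1920$. The words "$n$ large enough" mean precisely that

$$\sqrt n\,r^2\ge8KCv\,\varphi(r/2),\tag{2.3}$$

which is the condition for (2.1) to have a solution, and, only when $r<B$, that

$$\sqrt n\,r\ge8aKCv\,\big(1\vee H(\eta(r/2),S)\big)^{1/2}.\tag{2.4}$$

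The original proof rescales to $B=1$ and thereby uses (i) and (ii) for radii up to $B$. This is our case $r\ge B$. Condition (2.4) serves to cover the statement as printed when $B>1$, since (i) then says nothing about the largest balls.

In our copy of their paper the lower limit of the integral defining $\varphi$ reads $a\sigma^2/(128\Gamma C)$. This is a misprint for $\eta(\sigma)$, the limit used in their proof (see their (6.21)). With $a$ in place of $\alpha$, multiplying $\gamma$ and $\tilde\gamma$ by a large constant would make $\sigma^*$ arbitrarily small without changing the M.C.E.

As in the original paper, Theorem 1 follows from a bound for the weighted empirical process.

**Theorem 2.** *Assume* (A1)–(A3). *Let $C>0$ be arbitrary, let $K$, $\tilde H$, $n$ and $\sigma^*$ be as in Theorem 1, and put $b=9a^2K^2C^2v^2$. If $\sigma^*\le\tau\le R$, then $n\tau^2\ge b$ and*

$$\mathbb P^*\left(\sup_{t\in S}\frac{|\nu_n(g_t)|}{d^2(s,t)\vee\tau^2}\ge\frac{\sqrt n}{2C}\right)\le\exp\left(-\frac{9n\tau^2}{4b}\right).$$

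Theorem 2 of Birgé and Massart gives the larger bound $8.1\exp(-2n\tau^2/b)$ for $\tau=2^L\sigma^*$, where $L\ge0$ is an integer and $\tau^2\le BC\Gamma/\alpha$. These values are covered, since $BC\Gamma/\alpha\le R^2/64$. Both theorems are proved in the Appendix. The risk bound follows at once.

**Corollary 1.** *Under the assumptions of Theorem 1, any $\varepsilon$-M.C.E. satisfies, for every $p>0$,*

$$\mathbb E^*[d^p(s,\hat s)]\le(2C\varepsilon)^{p/2}+C_p\,\sigma^{*p},\qquad C_p=1+\int_1^\infty\exp(-9u^{2/p}/4)\,du .$$

*Proof.* The left-hand side equals $\int_0^\infty\mathbb P^*[d^p(s,\hat s)>x]\,dx$. Bound the integrand by 1 for $x\le(2C\varepsilon)^{p/2}\vee\sigma^{*p}$, and by (2.2) with $\lambda=x^{2/p}/\sigma^{*2}$ for larger $x$. □

## 3 Illustrations

Nothing in this section is needed for the proof of the theorems.

*A) Polynomial entropies*

Suppose that $H(u,S)\le cu^{-1/\beta}$, and take $\tilde H(u,\sigma)=1\vee cu^{-1/\beta}$ and $r=B$. If $\beta>1/2$, then $\varphi(\sigma)$ is of order $\sigma^{1-1/(2\beta)}$ near zero, and $\sigma^*$ is of order $n^{-\beta/(2\beta+1)}$. If $\beta<1/2$, the lower limit of the integral dominates, $\varphi(\sigma)$ is of order $\sigma^{2-1/\beta}$, and $\sigma^*$ is of order $n^{-\beta/2}$. These are the two regimes found by Birgé and Massart.

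*B) The classical bracketing inequality*

The method is seen most plainly on the textbook bound for expectations. Let $\mathcal F$ be a class of measurable functions with a measurable envelope $F$, $0<\|F\|<\infty$. Let $J(u)$ be the least number of brackets of $\mathbb L^2(\bar P)$-width at most $u$ which cover $\mathcal F$, assumed finite. Then, for either choice of sign,

$$\mathbb E^*\Big[\sup_{g\in\mathcal F}\pm\nu_n(g)\Big]\le8\sqrt2\int_0^{\|F\|}\sqrt{\log J(u)}\,du .$$

By symmetry it suffices to treat the minus sign. Put $\delta_k=2^{1-k}\|F\|$ and $l_0=-F$, and let $l_k$ be the maximum of $l_{k-1}$ and the lower end of a $\delta_k$-bracket containing $g$. As $g$ varies, $\xi=l_k-l_{k-1}$ ranges over at most $J(\delta_1)\cdots J(\delta_k)$ functions, with $\xi\ge0$ and $\|\xi\|\le\delta_{k-1}$. The inequality $e^{-u}\le1-u+u^2/2$, valid for $u\ge0$, gives $\mathbb Ee^{-\theta\nu_n(\xi)}\le\exp(\theta^2\delta_{k-1}^2/2)$ for all $\theta>0$. By Jensen's inequality, optimized in $\theta$,

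$$\mathbb E\big[\max_\xi(-\nu_n(\xi))\big]\le\delta_{k-1}\sum_{j=1}^k\sqrt{2\log J(\delta_j)}.$$

The sum of these bounds over $k\ge1$ is $4\sum_{j\ge1}\delta_j\sqrt{2\log J(\delta_j)}$, which is at most the announced quantity. Finally, $\nu_n(l_0)$ is centered and does not depend on $g$, and $-\nu_n(g-l_N)\le\sqrt n\,\delta_N$, which tends to 0 as $N\to\infty$.

## 4 Appendix: proof of Theorems 1 and 2

The main step is the following bound on a single ball.

**Proposition 1.** *Assume* (A1)–(A3). *Let $T\subset B_s(\delta)$, $0<\eta\le\delta/2$ and $h(u)=(1\vee H(u,T))^{1/2}$. If*

$$\frac2\delta\int_\eta^\delta h(u)\,du\ \le\ \rho\ \le\ \frac{\delta\sqrt{n\Gamma}}{B},\tag{4.1}$$

*then*

$$\mathbb P^*\Big(\sup_{t\in T}|\nu_n(g_t)|>32v\delta\rho+8\sqrt n\,\Gamma\eta/\alpha\Big)\le\tfrac13e^{-\rho^2}.$$

We need one exponential inequality. Its first case is the lower tail bound for non-negative variables, and puts no restriction on $y$. Its second case is a form of Bernstein's inequality, and will serve for the first link only.

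**Lemma 1.** *Assume* (A2). *Let $\kappa,y>0$, and let $g$ and $G\ge0$ be measurable functions with $|g(x,w)|\le M(w)G(x)$ and $\|G\|\le\kappa$. If either $g\ge0$ or $yG\le\kappa\sqrt{n\Gamma}$, then*

$$\mathbb P\big(-\nu_n(g)>2v\kappa y\big)\le e^{-y^2}.$$

*Proof.* Put $\theta=y/(v\kappa\sqrt n)$. In both cases

$$e^{-\theta g}\le1-\theta g+(\theta G/\alpha)^2e^{\alpha M}.$$

In the first case this follows from $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and from $(\alpha M)^2/2\le e^{\alpha M}$. In the second case $\theta G/\alpha\le1$, so the term of order $m\ge2$ in the exponential series is at most $(\theta G/\alpha)^2(\alpha M)^m/m!$.

Since $X_i$ and $W_i$ are independent, (A2) and $1+u\le e^u$ give

$$P^i(e^{-\theta g})\le\exp\big(-\theta P^i(g)+\theta^2v^2P^i(G^2)\big).$$

Multiplying over $i$, we get $\mathbb E\exp(-\theta\sqrt n\,\nu_n(g))\le\exp(n\theta^2v^2\kappa^2)=e^{y^2}$. As $\theta\sqrt n\cdot2v\kappa y=2y^2$, Markov's inequality completes the proof. □

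*Proof of Proposition 1.* Put $\delta_k=2^{-k}\delta$ and $h_k=h(\delta_k)$, and define $N\ge0$ by $\delta_{N+2}<\eta\le\delta_{N+1}$. Since $h$ is non-increasing, (4.1) gives

$$\sum_{k=0}^N\delta_kh_k\le2\int_{\delta_{N+1}}^{\delta}h(u)\,du\le\delta\rho .$$

In particular $1\le h_0\le\rho$. Set $y_k=\rho+h_0+\dots+h_k$. Since $\sum_{k\ge j}\delta_k=2\delta_j$,

$$\sum_{k=0}^N\delta_ky_k\le2\delta\rho+2\sum_{j=0}^N\delta_jh_j\le4\delta\rho.\tag{4.2}$$

*The chain.* For each $k\le N$, fix a covering of $T$ by at most $\exp(h_k^2)$ non-empty subsets, as in the definition of $H(\delta_k,T)$, and fix a point in each subset. Given $t\in T$, select a member $A_k$ of the $k$-th covering which contains $t$. Call $t_k$ its fixed point, and put

$$D_k=B\wedge\Big(\sup_{u,u'\in A_k}\Delta(\cdot,u,u')\Big)^*,\qquad l_k=\max_{j\le k}\,(g_{t_j}-MD_j).$$

Then $\|D_k\|\le\delta_k$. By (A1), each function $g_{t_j}-MD_j$ lies between $g_t-2MD_j$ and $g_t$. Hence

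$$l_0\le l_1\le\dots\le l_N\le g_t,\qquad g_t-l_k\le2MD_k.\tag{4.3}$$

The links are $\xi_0=l_0$ and $\xi_k=l_k-l_{k-1}$ for $1\le k\le N$. The link $\xi_k$ is determined by $A_0,\dots,A_k$. As $t$ varies, it therefore ranges over at most $\exp(h_0^2+\dots+h_k^2)$ functions.

*Control of the links.* Lemma 1 applies to each $\xi_k$ with $\kappa=4\delta_k$ and $y=y_k$.

- For $k\ge1$, (4.3) gives $0\le\xi_k\le2MD_{k-1}$, and $\|2D_{k-1}\|\le4\delta_k$. This is the first case of the lemma.
- For $k=0$, since $g_s=0$, we have $|\xi_0|\le MG$ with $G=\Delta(\cdot,s,t_0)+D_0$. Here $\|G\|\le2\delta$, and $y_0G\le2\rho\cdot2B\le4\delta\sqrt{n\Gamma}$ by (4.1). This is the second case.

Consequently

$$-\nu_n(\xi_k)\le8v\delta_ky_k\qquad\text{for all }t\in T\text{ and }0\le k\le N,\tag{4.4}$$

except on an event of probability at most

$$\sum_{k=0}^N\exp(h_0^2+\dots+h_k^2-y_k^2)\le\sum_{k\ge0}e^{-\rho^2-2(k+1)}=\frac{e^{-\rho^2}}{e^2-1}\le\frac16e^{-\rho^2}.$$

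For the first inequality we expanded $y_k^2$ and used $\rho h_j\ge1$.

*Control of the remainder.* By (4.3), $P_n(g_t-l_N)\ge0$. Using the independence of $X_i$ and $W_i$, the bound $P^i(M)\le\Gamma/\alpha$ and $\delta_N<4\eta$, we get

$$-\nu_n(g_t-l_N)\le2\sqrt n\,\bar P(MD_N)\le2\sqrt n\,\Gamma\delta_N/\alpha\le8\sqrt n\,\Gamma\eta/\alpha .$$

We add this to the inequalities (4.4) and use (4.2). Outside an event of probability at most $e^{-\rho^2}/6$,

$$-\nu_n(g_t)\le32v\delta\rho+8\sqrt n\,\Gamma\eta/\alpha\qquad\text{for all }t\in T.$$

The functions $-g_t$ satisfy (A1) with the same $M$ and $\Delta$. The same bound therefore holds for $\nu_n(g_t)$ outside a second event of probability at most $e^{-\rho^2}/6$. □

It remains to apply the proposition to the balls $B_s(2\sigma)$. For $0<\sigma\le R$ put

$$I(\sigma)=\int_{\eta(\sigma)}^{2a\sigma}\big(1\vee H(u,B_s(2\sigma))\big)^{1/2}du,\qquad \rho(\sigma)=\frac{\sqrt n\,\sigma}{2aKCv}.$$

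Thus $\rho^2(\sigma)=9n\sigma^2/(4b)$, and (2.1) reads $\varphi(\sigma)=a\sigma\rho(\sigma)$.

**Lemma 2.** *Assume* (i), (ii), (2.3) *and, if $r<B$,* (2.4). *Then* (2.1) *has exactly one solution $\sigma^*$, and*

$$3a\sigma/2\le I(\sigma)\le a\sigma\rho(\sigma)\qquad\text{for }\sigma^*\le\sigma\le R.$$

*Proof.* The function $2KCv\,\varphi(\sigma)/\sigma-\sqrt n\,\sigma$ is continuous and strictly decreasing. It is positive near 0, and non-positive at $r/2$ by (2.3). It therefore has a unique zero $\sigma^*$.

The lower bound on $I$ follows from $\eta(\sigma)\le a\sigma/2$. For the upper bound, if $\sigma\le r/2$ we have $I(\sigma)\le\varphi(\sigma)\le a\sigma\rho(\sigma)$, by (i) and because $\sigma\ge\sigma^*$. Suppose now that $r/2<\sigma\le R$.

If $r<B$, then $I(\sigma)\le2a\sigma(1\vee H(\eta(r/2),S))^{1/2}\le a\sigma\rho(r/2)\le a\sigma\rho(\sigma)$ by (2.4).

If $r\ge B$, every ball of radius at least $r$ equals $S$. Hence

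$$\frac{I(\sigma)}\sigma=\int_{a\sigma/(2R)}^{2a}\big(1\vee H(\sigma u,S)\big)^{1/2}du$$

is non-increasing on $[r/2,R]$, and the bound at $r/2$ implies the bound at $\sigma$. □

*Proof of Theorem 2.* Let $\sigma^*\le\sigma\le R$. By Lemma 2, $\rho(\sigma)\ge3/2$, that is, $n\sigma^2\ge b$. We apply Proposition 1 with

$$T=B_s(2\sigma),\qquad\delta=2a\sigma,\qquad\eta=\eta(\sigma),\qquad\rho=\rho(\sigma).$$

The first inequality in (4.1) is given by Lemma 2. The second holds because

$$\frac{\rho B}{\delta\sqrt{n\Gamma}}=\frac{\alpha B}{4a^2KC\Gamma}=\frac{16B}{aKR}\le1 .$$

Thus, outside an event of probability at most $\frac13e^{-\rho^2(\sigma)}$,

$$\sup_{t\in B_s(2\sigma)}|\nu_n(g_t)|\le q\,\frac{\sqrt n\,\sigma^2}{C},\qquad q=\frac{32}K+\frac1{16}<\frac12.\tag{4.5}$$

We use this for all the radii $\sigma_j=2^j\tau$, $j\ge0$, which do not exceed $R$. The exceptional events have total probability at most

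$$\frac13\sum_{j\ge0}e^{-4^j\rho^2(\tau)}\le\frac13e^{-\rho^2(\tau)}\sum_{j\ge0}e^{-j}\le\exp\left(-\frac{9n\tau^2}{4b}\right).$$

Given $t\in S$, let $j\ge0$ be the least integer with $d(s,t)\le2\sigma_j$. Then $\sigma_j\le d(s,t)\vee\tau\le R$. Outside the exceptional events, (4.5) therefore gives

$$|\nu_n(g_t)|\le q\sqrt n\,\big(d^2(s,t)\vee\tau^2\big)/C\qquad\text{for all }t\in S.$$

Since $q<1/2$, the theorem follows. □

*Proof of Theorem 1.* Lemma 2 provides $\sigma^*$. Let $\lambda\ge1$ and $\tau=\sqrt\lambda\,\sigma^*$. If $\tau>R$, the event in (2.2) is empty, because $d\le B\le R$. Otherwise, by (A4), any $t$ as in (2.2) satisfies

$$-n^{-1/2}\nu_n(g_t)\ge\frac{d^2(s,t)}C-\varepsilon>\frac{d^2(s,t)}{2C}=\frac{d^2(s,t)\vee\tau^2}{2C}.$$

By Theorem 2, such a $t$ exists with outer probability at most $\exp(-9\lambda n\sigma^{*2}/(4b))$. The same theorem, applied with $\sigma^*$ in place of $\tau$, gives $n\sigma^{*2}\ge b$. This proves (2.2). The last assertion follows, since $8.1\,e^{-\lambda/2}>1$ when $\lambda<1$. □
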